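# Learning Decision Trees With Module Nodes and Interval Edges in Time Polynomial in log N

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Meng [9] gave an algorithm for learning decision trees over $Z_N^n$ whose nodes compute $ax_i \bmod N$ for one unknown coefficient $a$. In their trees every value of a node has its own edge, and their query bounds are proportional to the number $\gamma(N)$ of divisors of $N$. We allow an edge to carry a whole interval of values, which can make a tree exponentially smaller. We also allow different coefficients, provided that nodes on a common path that test the same variable have the same coefficient. We prove that every such tree with $s$ leaves is exactly learnable from equivalence and membership queries in deterministic time polynomial in $s$, $n$ and $\log N$, for every $N$ and without factoring $N$. The result extends to unknown linear forms on given disjoint blocks of variables. To our knowledge, the best previous running time for these trees was polynomial in $N$.

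## 1 Introduction

Decision trees are among the basic classes known to be learnable with equivalence and membership queries. Bshouty [7] proved this for trees over a finite alphabet. When the alphabet $Z_N$ is large, an example has only about $n\log N$ bits, so one wants a running time polynomial in $\log N$. Two kinds of nodes have been studied over this domain: comparisons $x_i<c$ and module functions $ax_i \bmod N$.

For comparisons, Beimel and Kushilevitz [5] gave an algorithm with running time polynomial in $n$, $\log N$ and the number $s$ of leaves. For module functions with a common coefficient $a$, Chen and Meng [9] gave an algorithm with $s(s+1)\gamma(N)$ equivalence queries and $s^2n\gamma(N)$ membership queries. Because their nodes have one edge for each value, only $\gcd(a,N)$ matters, and the learner can try every divisor of $N$.

Neither method handles a node that combines the two operations, such as
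$$(ax_i \bmod N)<c$$
with $a$ and $c$ unknown. Here the coefficient itself matters. When $N$ is prime there are $N-1$ nonzero candidates for it, and writing this single test as a tree of [9] takes $N$ leaves. The multiplicity automata algorithm of Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio [4] learns trees with arbitrary one-variable nodes, but its running time is polynomial in $N$.

Finding $a$ from such a test is a hidden number problem with chosen multipliers. The methods of Håstad and Näslund [11] and the Fourier methods of [1, 2, 10] apply when both labels occur with noticeable frequency. Bleichenbacher's attack [6] uses a known interval, and its cost grows as the density of that interval falls. An exact learner has to cope with many unknown intervals, which may have exponentially small density.

In this paper we study trees whose nodes are module functions and whose edges are labeled by cyclic intervals. We call a tree *consistent* if, on every path, the nodes testing the same variable have the same coefficient. We show that consistent trees are learnable in deterministic time polynomial in $s$, $n$ and $\log N$, with $O(s^6n\log N)$ equivalence queries (Theorem 7.1). The class contains the trees of [9] and the comparison trees of [5]. It also contains all trees with arbitrary coefficients that test each variable at most once on a path. If consistency is dropped, the problem becomes at least as hard as learning DNF, even for $n=1$ (Proposition 7.2).

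The learner does not search for $a$ directly. It keeps a step $d$ for which $ad/N$ is close to an integer, and it uses counterexamples to find points where the label changes under this step. Among many such points, two differ either by a period of the target or by a much finer step. A test with membership queries lets the learner select a single improved step, so the number of candidates does not multiply from round to round.

Section 2 fixes the learning model and Section 3 defines the trees. Section 4 develops the test for steps, and Section 5 explains how counterexamples are used. Section 6 learns a function of one module value. Section 7 proves the main theorem and the hardness result. Section 8 lists what remains open.

## 2 The Learning Model

We use Angluin's model of exact learning [3]. The learner knows the domain of the target $f$ but not its size. A membership query at $x$ returns $f(x)$. An equivalence query $EQ(h)$ returns "yes" if $h=f$, and otherwise an arbitrary $x$ with $h(x)\ne f(x)$. Our hypotheses need not be trees. They have polynomial size and can be evaluated in polynomial time without queries.

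We use two standard tools.

*Binary search.* Given a sequence $w_0,\dots,w_r$ with $f(w_0)\ne f(w_r)$, one finds $j\ge1$ with $f(w_{j-1})\ne f(w_j)$ using $O(\log(r+1))$ membership queries.

*Linear congruences.* Given a system of linear equations over the integers, one can decide solvability in deterministic polynomial time, and compute a solution and a basis of the homogeneous solutions [12]. The same therefore holds for linear congruences modulo $N$, without factoring $N$.

## 3 Decision Trees With Module Nodes and Interval Edges

An *interval* of $Z_N$ is a nonempty set of the form $\{u,u+1,\dots,u+r\}$, taken modulo $N$. We write an example as $x=(x_1,\dots,x_n)$, where $x_i\in Z_N^{m_i}$ is the $i$-th *block*. The blocks are known to the learner. The domain $Z_N^n$ is the case $m_1=\dots=m_n=1$.

In an *interval module tree*, each internal node has an index $i$ and a coefficient $a\in Z_N^{m_i}$. It has at least two outgoing edges, labeled by intervals that partition $Z_N$. An example follows the edge whose interval contains $a\cdot x_i \bmod N$. Leaves are labeled $0$ or $1$, and the *size* $s$ is the number of leaves. The tree is *consistent* if any two nodes with the same index on a common root-to-leaf path have the same coefficient.

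The trees $T(a)$ of [9] are consistent, with all intervals of length one. Leaves that no example reaches need not be counted: merge each unused edge into a neighboring interval, and contract nodes left with a single edge.

**Fact 1.** *Let $f$ be computed by an interval module tree of size $s$, and let $1\le i<n$. The matrix $[f(u,w)]$, where $u$ ranges over the values of the first $i$ blocks and $w$ over those of the others, has rank at most $s$ over $GF(2)$.*

**Proof.** The examples reaching a leaf form a product set, whose matrix has rank at most one. These sets are disjoint, so $f$ is the sum of their indicators over the leaves labeled $1$. □

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\varphi\|$ be the distance from $\varphi$ to the nearest integer. We call $f:Z_N^m\to\{0,1\}$ a *$t$-arc function* if
$$f(x)=g(\theta(x)),\qquad \theta(x)=\frac{a\cdot x}{N}\in\mathbb T,$$
where $a\in Z_N^m$ and $g$ is constant on each part of a partition of $\mathbb T$ into at most $t$ half-open arcs. Note that $\theta$ is a homomorphism.

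**Fact 2.** *Let $f$ be computed by a consistent tree of size $s$. Fixing all blocks but one gives a $2s$-arc function.*

**Proof.** Let $x_i$ be the free block. The fixed blocks determine the path up to the first node with index $i$. If there is no such node, the function is constant. Otherwise every node with index $i$ that is reached later is a descendant of this node, and so has the same coefficient $a$. The tree has fewer than $2s$ edges. Cut $\mathbb T$ at $u/N$ for the first element $u$ of each edge interval. The output depends only on which of the resulting arcs contains $a\cdot x_i/N$. □

## 4 Progressions With a Constant Label

In Sections 4 to 6 the target is a $t$-arc function $f=g\circ\theta$ on $G=Z_N^m$, with $t\ge2$. Some arc $A$ of the partition has length at least $1/t$. Let $b$ be the label that $g$ does *not* take on $A$. We assume for now that $t$ and $b$ are known, and we put
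$$P=6t,\qquad K=4tP,\qquad M=tK+1,\qquad \ell=\lceil\log_2N\rceil .$$

Repeated doubling is a familiar way to magnify a small angle; see [10] for its use on hidden numbers. The following lemma applies it when the only information is that some arc is avoided.

**Lemma 4.1.** *Let $y,\varphi\in\mathbb T$ and $k\ge0$. Suppose that $y+j2^i\varphi\notin A$ for all $0\le i\le k$ and $0\le j\le P$. Then $\varphi=p/q+\varepsilon$ in $\mathbb T$ for some integers $p,q$ and some real $\varepsilon$ such that*

1. *$1\le q<2t$;*
2. *$q|\varepsilon|\le 1/(P+1)$ and $2^k|\varepsilon|\le1/(P+1)$;*
3. *$\|j2^k\varphi\|\ge2^k|\varepsilon|$ for $1\le j\le P$.*

**Proof.** By Dirichlet's approximation theorem, for each $0\le i\le k$ we can write
$$2^i\varphi=\frac{p_i}{q_i}+\varepsilon_i,\qquad \gcd(p_i,q_i)=1,\quad 1\le q_i\le P,\quad |\varepsilon_i|\le\frac1{q_i(P+1)} .$$
The points $y+jp_i/q_i$ with $0\le j<q_i$ are equally spaced, and each is within $1/(P+1)$ of $y+j2^i\varphi$. If $q_i\ge 2t$, then some $y+j2^i\varphi$ is within
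$$\frac1{4t}+\frac1{6t+1}<\frac1{2t}$$
of the midpoint of $A$, and hence lies in $A$. Therefore $q_i<2t$ for all $i$.

For $i<k$, the real number $\varepsilon_{i+1}-2\varepsilon_i$ is congruent modulo $1$ to $2p_i/q_i-p_{i+1}/q_{i+1}$. It is thus an integer multiple of $1/(q_iq_{i+1})$. On the other hand,
$$|\varepsilon_{i+1}-2\varepsilon_i|\le\frac{q_i+2q_{i+1}}{q_iq_{i+1}(P+1)}<\frac1{q_iq_{i+1}} .$$
So $\varepsilon_{i+1}=2\varepsilon_i$, and $\varepsilon_k=2^k\varepsilon_0$. Taking $(p,q,\varepsilon)=(p_0,q_0,\varepsilon_0)$ gives the first two claims.

For the third, let $1\le j\le P$. Then
$$|\varepsilon_k|\le j|\varepsilon_k|\le \frac1{q_k}-|\varepsilon_k| .$$
Hence $j2^k\varphi=jp_k/q_k+j\varepsilon_k$ has distance at least $|\varepsilon_k|$ from every multiple of $1/q_k$, and in particular from every integer. □

We say that a pair $(v,e)\in G^2$ *passes scale $i$* if
$$f(v+j2^ie)=b\quad\text{for all }0\le j\le P .$$
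Define $\mathrm{depth}(v,e)$ to be the least $i\in\{0,\dots,\ell\}$ at which the pair does not pass, and to be $\infty$ if it passes all these scales. The depth is computed with at most $(P+1)(\ell+1)$ membership queries. A point labeled $b$ has its image under $\theta$ outside $A$. So Lemma 4.1 applies, with $y=\theta(v)$ and $\varphi=\theta(e)$, to any pair that passes scales $0,\dots,k$.

**Lemma 4.2.** *If $0<\|\theta(e)\|\le1/(2t)$, then $\mathrm{depth}(v,e)$ is finite for every $v$.*

**Proof.** Otherwise Lemma 4.1 with $k=\ell$ gives $\theta(e)=p/q+\varepsilon$, where $q<2t$ and
$$|\varepsilon|\le\frac1{N(P+1)}<\frac1{Nq}.$$
Since $\theta(e)$ is a multiple of $1/N$, the number $\varepsilon$ is a multiple of $1/(Nq)$. Thus $\varepsilon=0$. Then $\|\theta(e)\|$ is either $0$ or at least $1/q>1/(2t)$, a contradiction. □

The next lemma shows that a pair of positive finite depth provides a fine step $d$, together with a segment labeled $b$ on which finer steps can be tested.

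**Lemma 4.3.** *Suppose that $\mathrm{depth}(v,e)=D$ with $1\le D\le\ell$. Then there are $d\in\{e,2e,\dots,(2t-1)e\}$ and $z\in\{v+j2^{D-1}e:0\le j\le P\}$ such that $\delta=\|\theta(d)\|$ satisfies $0<\delta\le1/(2t)$, and*
$$g=b\quad\text{on}\quad\Big[\theta(z),\ \theta(z)+\frac{2^{D}\delta}{4t}\Big].$$

**Proof.** Apply Lemma 4.1 with $k=D-1$. If $\varepsilon=0$, then $f(v+je)$ depends only on $j \bmod q$. As $q\le P$ and the pair passes scale $0$, it would then pass every scale. Hence $\varepsilon\neq0$. For $d=qe$ we get $0<\delta=q|\varepsilon|\le1/(P+1)<1/(2t)$.

There are $P+1>t$ points $\theta(v+j2^{D-1}e)$, so two of them lie in one arc of the partition. This arc has label $b$. By the third claim of Lemma 4.1, the distance between the two points is at least
$$2^{D-1}|\varepsilon|=\frac{2^{D-1}\delta}{q}\ge\frac{2^D\delta}{4t}.$$
Let $z$ correspond to the one that comes first in the arc. □

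## 5 Collecting Boundary Points

A point $y$ is a *$d$-boundary* if $f(y)\ne f(y-d)$. We want to collect many $d$-boundaries. Since $\theta$ may have a large kernel, we must avoid repeatedly collecting points that differ by a kernel element we have already found.

The learner keeps a list $\mathcal C$ of subsets of $G$, called *classes*. Let $H$ be the subgroup generated by all differences $y-y'$ of two points in a common class. The learner provisionally treats the elements of $H$ as periods of $f$. For the analysis, let $H_0\subseteq H$ be generated by those differences within a class for which $\theta(y)=\theta(y')$.

A false period is corrected by splitting a class with a distinguishing experiment, as in Angluin's algorithm for automata [14].

**Lemma 5.1.** *Given $u,u'$ with $u'-u\in H$ and $f(u)\ne f(u')$, one can in polynomial time split some class into two nonempty classes. The split leaves $H_0$ unchanged and does not enlarge $H$.*

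**Proof.** Write $u'-u$ as a combination of the generators of $H$ with coefficients in $\{0,\dots,N-1\}$. This describes a walk from $u$ to $u'$ in which each step adds one generator. Binary search on the walk finds a point $w$, and points $y,y'$ of one class, with $f(w)\ne f(w+y-y')$.

Split that class according to the value of the function $x\mapsto f(x+w-y')$. This separates $y$ from $y'$, and it never separates two points with the same image under $\theta$. □

Let $d\in G$, and let $Y$ be a set of points with known labels that are pairwise incongruent modulo $H$. For $x\in G$, let $j(x)$ be the least $j\ge0$ with $x-jd\in Y+H$, if there is one. In that case let $y(x)$ be the point of $Y$ congruent to $x-j(x)d$. Define
$$h(x)=\begin{cases}f(y(x))&\text{if }j(x)\text{ exists},\\ 1-b&\text{otherwise.}\end{cases}$$
For each $y\in Y$, the integers $j$ with $x-jd-y\in H$ form a residue class or the empty set. This set is found by solving linear congruences, so $h$ can be evaluated in polynomial time.

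**Procedure Collect$(d)$**

(1) $Y\leftarrow\emptyset$.

(2) If $|Y|=M$, return $Y$. Otherwise ask $EQ(h)$ for the current $Y$ and $H$. If the answer is "yes", learning is finished. If not, let $x$ be the counterexample.

(3) If $j(x)$ exists, put $x'=x-j(x)d$ and do one of the following.

- (3.1) If $f(x')\ne f(y(x))$, split a class by Lemma 5.1.
- (3.2) Otherwise $f(x')=h(x)\ne f(x)$. By binary search, find a $d$-boundary among $x'+d,\dots,x'+j(x)d$ and add it to $Y$.

(4) If instead $j(x)$ does not exist, then $f(x)=b$. Do one of the following.

- (4.1) If $d=0$, add $x$ to $Y$.
- (4.2) If $d\ne0$, compute $\mathrm{depth}(x,d)$. If it is infinite, return $\emptyset$. Otherwise the computation has found a point $x+rd$ labeled $1-b$. By binary search, find a $d$-boundary among $x+d,\dots,x+rd$ and add it to $Y$.

(5) Go to (2).

**Lemma 5.2.** *The points of $Y$ are always pairwise incongruent modulo $H$, and hence modulo $H_0$. Moreover, unless learning finishes during the call:*

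1. *Collect$(0)$ returns $M$ points labeled $b$;*
2. *if $0<\|\theta(d)\|\le1/(2t)$, then Collect$(d)$ returns $M$ points that are $d$-boundaries.*

**Proof.** A point added in (3.2) has the form $x-jd$ with $0\le j<j(x)$. It lies outside $Y+H$ by the minimality of $j(x)$. In (4), no point of $x+\langle d\rangle$ lies in $Y+H$. A split does not enlarge $H$. This proves the first statement.

Only finitely many splits are possible, so the call ends. If $d=0$, then $x'=x$ in (3), so (3.2) cannot occur, and all points are added in (4.1). If $0<\|\theta(d)\|\le1/(2t)$, then $d\ne0$, and by Lemma 4.2 the depth in (4.2) is always finite. □

## 6 Learning a Function of One Module Value

The algorithm keeps an integer $D$ and, when $D>0$, a pair $(v,e)$ of depth $D$.

**Algorithm Arc$(t,b)$**

(1) $D\leftarrow0$, and $\mathcal C\leftarrow$ the empty list.

(2) Repeat the following *phase* $(m+1)\ell+1$ times.

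- (2.1) If $D=0$, call Collect$(0)$ and let $Z$ be the returned set. If $D>0$, call Collect$(qe)$ for $q=1,\dots,2t-1$, and let $Z=\{v+j2^{D-1}e:0\le j\le P\}$.
- (2.2) Append each nonempty returned set to $\mathcal C$ as a new class.
- (2.3) Compute $\mathrm{depth}(z,y-y')$ for every $z\in Z$ and all distinct $y,y'$ in a common returned set. If some pair has finite depth greater than $D$, make one such pair the new $(v,e)$ and let $D$ be its depth.

(3) Report failure.

**Lemma 6.1.** *Every completed phase increases $D$ or strictly enlarges $H_0$.*

**Proof.** Let $D$ be the value at the start of the phase. We claim that there are $z\in Z$, distinct points $y,y'$ of one returned set, and a real $\eta$ with
$$\theta(y-y')=\eta,\qquad 0\le\eta\le\frac1{2t},\qquad g=b\ \text{ on }\ [\theta(z),\,\theta(z)+P2^D\eta].\tag{1}$$

Suppose first that $D=0$. The returned set has $tK+1$ points, all labeled $b$. So the images of some $K+1$ of them lie in one arc, which is labeled $b$. List these points in the order of their images along the arc. Let $z$ be the first, and let $\sigma\le1$ be the length of the segment from the first image to the last. Two consecutive images are at distance $\eta\le\sigma/K$. Since $K\ge P\ge2t$, (1) follows.

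Suppose next that $D>0$. Take $d$, $\delta$ and $z$ from Lemma 4.3. The phase calls Collect$(d)$, which by Lemma 5.2 returns $M$ points that are $d$-boundaries. Represent $\theta(d)$ by a real $\tau$ with $|\tau|=\delta$.

If $y$ is a $d$-boundary, then the closed segment from $\theta(y)-\tau$ to $\theta(y)$ contains an endpoint $c$ of the partition. Hence $\theta(y)$ lies in the segment from $c$ to $c+\tau$. There are at most $t$ segments of the latter form. Divide each into $K$ equal pieces. Since $M>tK$, two returned points have their images in the same piece. Taken in the appropriate order, they satisfy $\theta(y-y')=\eta$ with $0\le\eta\le\delta/K$. Then
$$P2^D\eta\le\frac{P2^D\delta}{4tP}=\frac{2^D\delta}{4t},$$
and Lemma 4.3 gives (1). This proves the claim.

If $\eta=0$, then $y-y'$ belongs to $H_0$ after (2.2). By Lemma 5.2 it did not belong to $H_0$ before.

If $\eta>0$, then by (1) the pair $(z,y-y')$ passes scales $0,\dots,D$. Its depth is finite by Lemma 4.2. So (2.3) increases $D$. □

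The pair chosen in (2.3) need not be the one found in this proof. This does no harm, because Lemma 4.3 applies to every pair of positive finite depth.

**Theorem 6.2.** *Every $t$-arc function on $Z_N^m$ can be learned deterministically, without knowledge of $t$, with $O(t^4m\log N)$ equivalence queries and in time polynomial in $t$, $m$ and $\log N$.*

**Proof.** First let $t$ and $b$ be correct. Neither $D$ nor $H_0$ ever decreases. The number $D$ increases at most $\ell$ times. Each enlargement at least doubles $|H_0|$, so there are at most $m\ell$ enlargements. By Lemma 6.1, at most $(m+1)\ell$ phases can be completed. Hence some equivalence query is answered "yes" before step (3).

The following count holds even when $t$ and $b$ are wrong. There are $O(m\log N)$ phases, each with fewer than $2t$ calls of Collect. Every counterexample adds a point to $Y$, ends a call, or splits a class. A call adds at most $M$ points, and the class it creates accounts for at most $M-1$ later splits. Since $M=O(t^3)$, there are $O(t^4m\log N)$ equivalence queries. All stored sets have polynomial size and all binary searches take polynomially many steps. So the running time, including the membership queries, is polynomial.

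Finally, run Arc$(t',0)$ and Arc$(t',1)$ for $t'=2,4,8,\dots$ until one succeeds. This happens no later than the first $t'\ge t$. The costs form a geometric series, so the same bounds hold. □

## 7 An Algorithm for Learning Consistent Trees

We now combine learners for single blocks. The method is the nonsingular-submatrix technique for multiplicity automata and matrix functions [4, 8]; the product formula below is also known as cross interpolation [13]. We replace the tables indexed by the alphabet with hypotheses supplied by Theorem 6.2.

**Theorem 7.1.** *For every $N\ge2$, every consistent interval module tree of size $s$ over $Z_N^{m_1}\times\dots\times Z_N^{m_n}$ can be learned deterministically with equivalence and membership queries in time polynomial in $s$, $m=m_1+\dots+m_n$ and $\log N$. The number of equivalence queries is $O(s^6m\log N)$. In particular, over $Z_N^n$ it is $O(s^6n\log N)$. The learner needs neither $s$ nor the factorization of $N$.*

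**Proof.** All matrices are over $GF(2)$. Write $x_{\le i}=(x_1,\dots,x_i)$ and $x_{>i}=(x_{i+1},\dots,x_n)$. For $1\le i<n$, the learner keeps a set $U_i$ of values of $x_{\le i}$ and a set $W_i$ of values of $x_{>i}$ such that
$$A_i=[f(u,w)]_{u\in U_i,\,w\in W_i}$$
is square and nonsingular. The sets $U_0$ and $W_n$ contain only the empty tuple. The learner begins with $EQ(0)$. Unless $f=0$, this gives $x$ with $f(x)=1$, and it sets $U_i=\{x_{\le i}\}$ and $W_i=\{x_{>i}\}$ for $1\le i<n$.

For $1\le i\le n$ and $\xi\in Z_N^{m_i}$, put
$$F_i(\xi)=[f(u,\xi,w)]_{u\in U_{i-1},\,w\in W_i}.$$
By Fact 2, each entry is a $2s$-arc function of $\xi$, and its membership queries can be answered by queries to $f$. For each entry we run a separate copy of the learner of Theorem 6.2 until it asks an equivalence query. Let $\tilde F_i$ be the matrix of these pending hypotheses. We ask $EQ(h)$ for
$$h(x)=\tilde F_1(x_1)\,A_1^{-1}\,\tilde F_2(x_2)\,A_2^{-1}\cdots A_{n-1}^{-1}\,\tilde F_n(x_n).$$
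Given a counterexample $x$, we find all the matrices $F_i(x_i)$ by membership queries. There are two cases.

*Case 1: $F_i(x_i)\ne\tilde F_i(x_i)$ for some $i$.* Then $x_i$ is a counterexample for one of the copies. We give it to that copy and run the copy to its next equivalence query.

*Case 2: $F_i(x_i)=\tilde F_i(x_i)$ for all $i$.* We query the row vectors $r_i=[f(x_{\le i},w)]_{w\in W_i}$. We have $r_1=F_1(x_1)$ and $r_n=f(x)$. If $r_{i+1}=r_iA_i^{-1}F_{i+1}(x_{i+1})$ held for all $1\le i<n$, we would have $h(x)=f(x)$. So we find $i<n$ and $w\in W_{i+1}$ with
$$f(x_{\le i},x_{i+1},w)\ne r_iA_i^{-1}c,\qquad\text{where }c=[f(u,x_{i+1},w)]_{u\in U_i}.$$
We add $x_{\le i}$ to $U_i$ and $(x_{i+1},w)$ to $W_i$. The enlarged matrix has determinant
$$\det\begin{pmatrix}A_i&c\\ r_i&f(x_{\le i},x_{i+1},w)\end{pmatrix}=\det A_i\cdot\big(f(x_{\le i},x_{i+1},w)-r_iA_i^{-1}c\big)\neq0 .$$
In particular, both added elements are new. We start copies for the new entries of $F_i$ and $F_{i+1}$. All existing copies keep their targets and their states.

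By Fact 1, $|U_i|=|W_i|\le s$ for $1\le i<n$. Thus Case 2 occurs at most $ns$ times, and at most $s^2$ copies are started for each block. Every copy receives only correct answers. By Theorem 6.2, a copy for block $i$ therefore receives $O(s^4m_i\log N)$ counterexamples and uses polynomial time in total. So Case 1 occurs $O(s^6m\log N)$ times. Outside the copies, each counterexample costs $O(ns^2)$ membership queries and polynomial time. □

We next show that an algorithm for all interval module trees would also learn DNF.

**Proposition 7.2.** *Suppose that interval module trees over $Z_N$, with one variable and unrestricted coefficients, are learnable with equivalence and membership queries in time polynomial in $s$ and $\log N$. Then Boolean DNF formulas are learnable with these queries in polynomial time.*

**Proof.** Let $F$ be a DNF with $k$ terms on $r$ variables. Let $N=p_1\cdots p_r$ be the product of the first $r$ odd primes, so that $\log N$ is polynomial in $r$. Call $x\in Z_N$ *valid* if $x\bmod p_i\in\{0,1\}$ for every $i$. By the Chinese remainder theorem, valid points correspond to Boolean assignments. Let $f$ agree with $F$ on valid points and be $0$ elsewhere.

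The condition $x\bmod p_i\in\{0,1\}$ says that $(N/p_i)x \bmod N$ lies in the interval $\{0,\dots,N/p_i\}$. On valid points, a satisfiable term is a condition $x\equiv c\pmod Q$, where $Q$ is the product of the primes of its variables. This says that $(N/Q)x \bmod N$ lies in an interval of length one. The complement of each of these intervals is again an interval. So a chain of $r$ validity tests followed by at most $k$ term tests computes $f$ with at most $r+k+1$ leaves.

A membership query to $f$ needs at most one membership query to $F$. For an equivalence query, restrict the hypothesis to valid points and submit it for $F$. Either $F$ has been learned, or the counterexample corresponds to a counterexample for $f$. □

**Remark 7.3.** For the trees of [9], Theorem 7.1 gives a running time polynomial in $\log N$, $n$ and the number of reachable leaves, whereas $\gamma(N)$ is not bounded by any power of $\log N$. The larger gain comes from the interval edges. For prime $N$ and $a\ne0$, the test $(ax\bmod N)<\sqrt N$ has size $2$ here and size $N$ in [9].

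**Remark 7.4.** Our exponent of $s$ is larger than that of [9]. When every value has its own edge, a simpler argument gives $O(s^2)$ equivalence queries, even for unrestricted coefficients. Write each $x_i$ by the base-$p$ digits of its residues modulo the prime powers in the factorization of $N$. A solvable condition $ax_i\equiv c \pmod N$ determines $x_i$ modulo $N/\gcd(a,N)$, so it just fixes some of these digits. Every reachable leaf is then a subcube, and Bshouty's CDNF algorithm [7] applies directly. This argument does not extend to interval edges.

## 8 Concluding Remarks

We have shown that comparisons and module functions with unknown coefficients can be learned together, in time polynomial in the size of the tree and the length of an example, provided that each path uses one coefficient for each variable. Proposition 7.2 shows that some restriction on the coefficients is needed unless DNF is learnable.

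Three questions remain open here. The first is whether a path may use a fixed number of coefficients for each variable. The second is whether the blocks can be unknown or overlapping; for $N=2$ and unrestricted linear forms, this is the exact learning problem for parity decision trees. The third is how far the exponent of $s$ in Theorem 7.1 can be reduced.
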